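# The Cost of Learning Fast Functional Logic Programs with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a fast functional logic program can be learned with existential queries whenever the hypothesis space contains one. We consider $N$ candidate clauses, each with a guard followed by at most two independent calls, and a target whose call trees have at most $s$ leaves. Suppose that no goal reached by completing an example needs more than $C$ times as many leaves as the example itself. For fixed $C<2$ and black-box background predicates, we prove that the optimal cost of learning a predictor and running it is $N^{(1+o(1))\log s/\log(2/C)}$, when $s$ is unbounded but polynomial in $N$ and the depth bound lies between $\log^5N$ and $N^{o(1)}$. At $C=2$ the cost is exponential in $N$, already for $s=2$ and quadratic depth. If one-way functions exist, the case $s=2$ remains superpolynomial when the source code of the background predicates is given.

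## 1 Introduction

The FILP system [Bergadano and Gunetti, 1993] learns logic programs that compute functions. It first *completes* the examples, by asking the user for the output of every call that a candidate clause could make. Each clause is then tested separately against the answers. Clauses that pass can be combined freely, and the result is provably correct on the examples.

This guarantee says nothing about running time, and the omission shows in the *partition* program printed in that paper. Both of its recursive clauses make their call before comparing the head of the list with the pivot. On a list of length $n$ whose head does not exceed the pivot, Prolog therefore makes at least $2^n-1$ calls before it answers. A *quicksort* that uses this subprogram takes exponential time.

That defect is repaired by moving a literal, but others are not. The weighted number of spanning trees of a graph can be computed by eliminating a vertex, with one recursive call, or by deleting and contracting an edge, with two. Both clauses are true, so no answer from the user will refute the slow one. FILP's well ordering does not exclude it either. The ordering makes every call *smaller*, which need not make it *cheaper*.

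We therefore ask: if the user has a fast program in mind, what does it cost to learn a fast one? The answer depends on the completed example set. Let $C$ bound the factor by which the target's work on an added example can exceed its work on the initial one, where work is the number of leaves of the call tree. We show that there is a threshold at $C=2$:

- For fixed $C<2$, quasi-polynomial cost suffices. With black-box background predicates, and in the parameter range of Corollary 1, the optimal exponent of $N$ is $(1+o(1))\log s/\log(2/C)$.
- For $C=2$, the black-box cost is exponential. This holds even if every candidate clause is true and the target makes at most one double call in any computation.
- Under cryptographic assumptions, access to the source code does not give polynomial time, either for $C=2$ or for $C=1$.

The upper bounds concern clauses whose tests precede their calls and whose calls do not use each other's outputs. They yield a set of clauses together with an interpreter. The lower bounds hold for this same language, whatever the form of the learned program.

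Earlier systems obtain efficient programs by searching for one of least cost [Cropper and Muggleton, 2019], or from a formal specification with a resource bound [Hu *et al.*, 2021]. The negative results of [Cohen, 1995] for recursive programs allow no queries about subgoals. To our knowledge, neither the threshold nor the optimal exponent was known.

## 2 The Learning Procedure

This section defines the problem and gives a learner that never constructs the completed set. Logarithms are in base 2.

### 2.1 Guarded clauses and their cost

A *goal* is an inductive predicate together with values for its inputs. Every goal has an easily computed *size* in $\{0,\dots,d\}$. Clauses have the form

$$p(X,Y) \text{ :- } \mathit{guard}(X,X_1,\dots,X_r),\ q_1(X_1,Y_1),\dots,q_r(X_r,Y_r),\ \mathit{join}(X,Y_1,\dots,Y_r,Y)$$

with $0\le r\le2$. Here $p$ and the $q_i$ are inductive predicates, while *guard* and *join* are background predicates that depend on the clause.

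The clause *applies* to a goal if its guard succeeds. In that case the guard determines $r$ goals of strictly smaller size, the *calls*, and the join gives exactly one output for any values of $Y_1,\dots,Y_r$. A clause with two calls is a *fork*.

**Definition 1:** A *problem* consists of a list $H$ of $N$ clauses, their background predicates, a distribution on goals, and a *target* $P$. The target is an ordered subset of $H$ that derives exactly one output $f(x)$ for every goal $x$. A clause is *true* if, at every goal $x$ to which it applies, it yields $f(x)$ when given the values of $f$ on its calls.

Every clause of $P$ is true, since otherwise $P$ would derive two outputs for some goal.

The *call tree* of $x$ is obtained by using the first applicable clause of $P$ at every node. Let $\lambda(x)$ be its number of leaves, and let $s$ be an upper bound on $\lambda$. The tree has between $\lambda(x)$ and $(d+1)\lambda(x)$ nodes, and Prolog traverses it to find its first answer.

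**Definition 2:** The *completion* $K(x)$ is the least set of goals that contains $x$ and is closed under the calls of all applicable clauses of $H$. The problem has *detour factor at most* $C$ if $\lambda(y)\le C\lambda(x)$ for all $x$ and all $y\in K(x)$. We write $\theta=2/C$.

Thus $K(x)$ is the set of goals that FILP's completion produces from the example $x$. It may be exponentially large.

**Definition 3:** A *learner* receives $H$. It may draw examples $(x,f(x))$, evaluate background predicates, and ask the user for $f(y)$ at any goal $y$. It returns a *predictor*, which is any program that can use the background predicates but has no further access to examples or to the user. The learner *succeeds* if the predictor is right on a fresh random goal with overall probability at least $2/3$.

We always charge for learning and one prediction together. In the *black-box* setting, background predicates can only be evaluated, and the *cost* is the worst-case number of examples, queries and evaluations. In the *source* setting, the learner also receives their programs, and we measure running time. The procedures of this section need only polynomial bookkeeping per evaluation, so they serve in both settings.

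### 2.2 Building small trees

Let $P\subseteq S\subseteq H$. An *$S$-tree* for $x$ is like a call tree, except that any applicable clause of $S$ may be used at each node. The following procedure looks for one, trying clauses in the order of $H$. It adapts the rank-bounded search of [Ehrenfeucht and Haussler, 1989] for decision trees. A similar search for resolution proofs appears in [Beame and Pitassi, 1996].

```
build(x, ρ):
  if ρ < 0 then fail
  for each clause c of S that applies to x do
    run build(y, ρ−1) on each call y of c
    if none of these runs failed then return the tree
    if exactly one failed, on the call y, then
      run build(y, ρ)
      if it succeeded then return the tree else fail
  fail
```

In those applications, a wrong choice never makes the remaining task harder. Here it can. The search survives as long as the loss from wrong choices is less than the halving gained at a fork.

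**Lemma 1:** The procedure build$(x,\rho)$ evaluates at most $(3N(d+1))^{\rho+1}$ guards. If the detour factor is at most $C$, where $1\le C<2$, then it succeeds for $\rho=\lfloor\log s/\log\theta\rfloor$.

**Proof**
Let $t(\rho)$ be the greatest number of guards evaluated. The invocations that keep the value $\rho$ form a chain of at most $d+1$ goals, because sizes decrease. Each evaluates at most $N$ guards and starts at most $2N$ invocations with $\rho-1$. Hence $t(-1)=0$ and
$$t(\rho)\le N(d+1)\,(1+2t(\rho-1)),$$
which gives the first claim.

Let $\mu(x)$ be the maximum of $\lambda$ on $K(x)$. Then $\lambda(x)\le\mu(x)\le C\lambda(x)$, and $\mu(y)\le\mu(x)$ for $y\in K(x)$. We show by induction on the size of $x$ that build$(x,\rho)$ succeeds whenever $\rho\ge0$ and $\mu(x)<2\theta^\rho$.

Consider the clause that the target uses at $x$. If it has at most one call, then at most one run fails. If it is a fork, then $\mu(x)\ge2$, so $\rho\ge1$. Moreover, one of its calls $y$ has $\lambda(y)\le\lambda(x)/2$, and so
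$$\mu(y)\le C\lambda(x)/2\le\mu(x)/\theta<2\theta^{\rho-1}.$$
By induction build$(y,\rho-1)$ succeeds, and again at most one run fails.

The loop therefore stops at this clause or at an earlier one. Any call $y$ that is still unsolved has smaller size and $\mu(y)\le\mu(x)$, so build$(y,\rho)$ succeeds by induction.

Finally, for $\rho=\lfloor\log s/\log\theta\rfloor$ we have $\mu(x)\le s<\theta^{\rho+1}\le2\theta^\rho$. ■

### 2.3 Discarding false clauses

The *predictor of* $S$ runs build$(x,\rho)$ for $\rho=0,1,\dots$ until it obtains a tree, and then evaluates the joins from the leaves upward. It does not need to know $s$ or $C$.

The learner starts with $S=H$. While the predictor of $S$ is wrong on some example, it removes a clause by contradiction backtracing [Shapiro, 1983]. Starting at the root of the tree, it asks the user for the outputs of the calls of the current node. If one of them was computed wrongly, it moves to that call. Otherwise it removes the clause used at the current node.

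**Theorem 1:** Suppose the detour factor is at most $C$, where $1\le C<2$, and let
$$B=(3N(d+1))^{\lfloor\log s/\log(2/C)\rfloor+1}.$$
Given examples $E$, the learner asks at most $2dN$ queries and makes $O(N|E|B)$ evaluations. Its predictor is right on $E$ and makes $O(B)$ evaluations on every goal. If $E$ consists of at least $(N\ln2+\ln(1/\delta))/\varepsilon$ random examples, the predictor has error at most $\varepsilon$ with probability at least $1-\delta$.

**Proof**
Backtracing stops, after at most $2d$ queries, at a node whose output is wrong although the outputs of its calls are right. The removed clause is therefore not true, and $P\subseteq S$ is preserved. Fewer than $N$ clauses are removed, so there are at most $N$ passes over $E$. By Lemma 1, each prediction evaluates at most $2B$ guards, and no more joins than guards.

For the last claim we use the counting argument of [Blumer *et al.*, 1987]. There are at most $2^N$ possible predictors. One with error above $\varepsilon$ is right on all of $E$ with probability at most $e^{-\varepsilon|E|}\le\delta2^{-N}$. ■

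### 2.4 When size determines work

Many familiar programs satisfy a further condition. For instance, with *partition* and *append* as background predicates, *quicksort* has exactly $n+1$ leaves on every list of length $n$. In such cases the cost is polynomial.

**Theorem 2:** Suppose $\lambda(x)$ depends only on the size of $x$, in a way unknown to the learner. If $P\subseteq S\subseteq H$, an $S$-tree for $x$ with at most $\lambda(x)$ leaves can be found with $N(d+1)^2s^2$ guard evaluations. With this search in place of build, the conclusions of Theorem 1 hold for $B=N(d+1)^2s^2$, whatever the detour factor.

**Proof**
Keep an estimate for each size, initially 1. The *weight* of a clause at a goal is the sum of the estimates for its calls, or 1 if it has no calls. Grow a tree from $x$, always using the first applicable clause of least weight. If that weight exceeds the estimate for the current goal, raise the estimate to the weight and start again from $x$.

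The target's clause is always available. Hence, by induction on the updates, no estimate exceeds the corresponding value of $\lambda$, and there are at most $(d+1)s$ attempts.

Within an attempt, the estimate at an expanded node is at least the sum of those at its children. The partial tree thus has at most $\lambda(x)$ leaves and at most $(d+1)s$ nodes. Each node needs at most $N$ guard evaluations. The resulting predictor is determined by $S$, so the proof of Theorem 1 applies. ■

## 3 Results

We now prove the lower bounds. Table 1 lists the resulting worst-case costs.

| *condition* | *setting* | *cost* | *reference* |
|---|---|---|---|
| size determines $\lambda$ | black box | polynomial in $N,d,s$ | Theorem 2 |
| fixed $C<2$ | black box | $N^{(1+o(1))\log s/\log(2/C)}$, in the stated range | Corollary 1 |
| $C=2$, $s=2$ | black box | $2^{\Omega(N)}$ | Corollary 2 |
| $C=2$, $s=2$ | source | superpolynomial, given one-way functions | Theorem 4 |
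| $C=1$, $\log s=\Theta(\log N/\log\log N)$ | source | $N^{\Theta(\log s)}$, given exponentially hard one-way permutations | Theorems 1 and 5 |

Table 1.

### 3.1 The exponent cannot be improved

In the following problems every clause is true, and the user's answers do not depend on which clauses form the target. The target gains speed in two hidden ways: it knows a password, and it knows which forks make progress.

**Theorem 3:** Let $1\le C\le2$, and let $1\le R\le D\le m$ be integers. There is a random problem with $N=m+2D+4$, $d=R+(D+1)^2$ and outputs in $\{0,1\}$ that has these properties.

1. Every clause is true, and the detour factor is at most $C$.
2. For every goal $x$, $\lambda(x)\le2\theta^R/(\theta-1)$ if $C<2$, and $\lambda(x)\le2$ if $C=2$.
3. A black-box learner of cost $T<2^D$ predicts correctly with probability at most
$$\tfrac12+T\left((D/m)^R+2^{1-D}\right).$$

**Proof**
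*The goals.* Put $L_R=1$ and $L_j=\lceil\theta L_{j+1}\rceil$ for $0\le j<R$. Since $1\le\theta\le2$,
$$L_{j+1}\le L_j\le2L_{j+1}\le CL_j. \tag{1}$$

Choose independently and uniformly:

- a set $W\subseteq\{1,\dots,m\}$ with $R$ elements;
- a password $\kappa\in\{0,1\}^D$;
- a bit $b(z,u)$ for all $z,u\in\{0,1\}^D$.

For a string $u$ of length at most $D$, let $F(z,u)$ be the sum modulo 2 of $b(z,u')$ over all $u'\in\{0,1\}^D$ that extend $u$.

A *main goal* is a tuple $(z,u,A,v)$. Here $z\in\{0,1\}^D$, the bit strings $u$ and $v$ have length at most $D$, and $A\subseteq\{1,\dots,m\}$ has $|u|$ elements. Its *count* is $j=|A\cap W|$. It is *final* if $|u|=D$ or $j=R$. Otherwise it is *unlocked* if $v=\kappa$, and *locked* if $v\ne\kappa$.

A *padding goal* is a pair $\langle y,t\rangle$, with $y$ a bit and $1\le t\le L_0$. The examples are the goals $(z,[\,],\emptyset,[\,])$ with $z$ uniform, where $[\,]$ is the empty string.

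*The clauses.* The hypothesis space consists of the following clauses.

- (a) On a final goal, return $F(z,u)$.
- (b) On an unlocked goal of count $j$, call $\langle F(z,u),L_j\rangle$ and return its output.
- (c) For each $1\le i\le D$ and each bit $\beta$: on a locked goal with $|v|=i-1$, call $(z,u,A,v\beta)$ and return its output.
- (d) For each $1\le\alpha\le m$: on a locked goal with $|v|=D$ and $\alpha\notin A$, call $(z,u0,A\cup\{\alpha\},[\,])$ and $(z,u1,A\cup\{\alpha\},[\,])$, and return the sum of the outputs modulo 2.
- (e) On $\langle y,1\rangle$, return $y$.
- (f) On $\langle y,t\rangle$ with $t>1$, call $\langle y,\lceil t/2\rceil\rangle$ and $\langle y,\lfloor t/2\rfloor\rangle$, and return the first output.

Give $\langle y,t\rangle$ the size $\lceil\log t\rceil$, which is at most $R$ by (1). Give a main goal the size
$$R+1+(D-|u|)(D+1)+D-|v|.$$
Sizes are then at most $d$, and they decrease along every call.

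The target consists of (a), (b), (e), (f), the clauses (c) with $\beta=\kappa_i$, and the clauses (d) with $\alpha\in W$. One of these applies to every goal. Every clause of $H$ preserves the assignment of $F(z,u)$ to main goals and of $y$ to padding goals. By induction on size, this assignment is $f$, and every clause is true.

*The number of leaves.* Final goals have $\lambda=1$, and $\lambda(\langle y,t\rangle)=t$. For a non-final main goal $x$ of count $j$ there are three cases.

- If $v$ is a prefix of $\kappa$, the target completes the password, and $\lambda(x)=L_j$.
- If $v$ is not a prefix of $\kappa$ and $|u|<D-1$, the target eventually forks into two goals of count $j+1$ with empty $v$. Each has $L_{j+1}$ leaves, also when $j+1=R$. Thus $\lambda(x)=2L_{j+1}$.
- If $v$ is not a prefix of $\kappa$ and $|u|=D-1$, the target forks into two final goals, and $\lambda(x)=2$.

No clause decreases the count. So, by (1), every goal of $K(x)$ has at most $2L_{j+1}$ leaves. In the first two cases this is at most $C\lambda(x)$. In the third case, $K(x)$ contains only final goals and goals of the third case. From a final or padding goal, $\lambda$ cannot increase. This proves property 1.

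For property 2, every goal has $\lambda\le2L_1$. If $C=2$ then $L_1=1$. Otherwise $L_j\le\theta L_{j+1}+1$ gives $L_1\le1+\theta+\dots+\theta^{R-1}<\theta^R/(\theta-1)$.

*The learner.* An *inspection* of a main goal reports whether it is final, unlocked or locked. It also reports $F(z,u)$ for a final goal, and both $F(z,u)$ and $L_j$ for an unlocked goal. Any guard or join can be evaluated with at most one inspection, so we may assume that the learner and its predictor use inspections.

Consider a modified experiment in which inspections report a goal as final if $|u|=D$, and as locked otherwise. Examples and answers to queries are unchanged, and the run is cut off if it attempts more than $T$ operations. This experiment is independent of $W$ and $\kappa$.

The real and modified runs coincide unless the modified run inspects a goal with $W\subseteq A$ or $v=\kappa$. Since $|A|\le D$, this has probability at most $T((D/m)^R+2^{-D})$.

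In the modified experiment, learning involves at most $T$ values of $z$. The test value $z^*$ is among them with probability at most $T2^{-D}$. If it is not, the $2^D$ bits $b(z^*,\cdot)$ are independent of everything seen during learning. Each inspection reveals at most one of them, so the predictor misses at least one. Their sum is then uniform given all that the predictor has seen, and the prediction is right with probability $1/2$. Adding the exceptional probabilities gives property 3. ■

**Corollary 1:** Fix $1\le C<2$. Let $N$ and $s$ tend to infinity, with $s\le N^{O(1)}$ and $\log^5N\le d\le N^{o(1)}$. The least cost of a black-box learner that succeeds on all problems within the bounds $N,d,s,C$ is
$$N^{(1+o(1))\log s/\log(2/C)}.$$

**Proof**
The upper bound is Theorem 1 with $\varepsilon=\delta=1/6$.

For the lower bound, take the greatest $R$ with $2\theta^R/(\theta-1)\le s$. Then $R=\log s/\log\theta-O(1)$, and $R=O(\log N)$. Apply Theorem 3 with $D=R\lceil\log N\rceil$ and $m=N-2D-4$. The sizes are $O(\log^4N)$, and $2^{-D}\le(D/m)^R$. Success therefore requires $T\ge(m/D)^R/18$, and $m/D=N^{1-o(1)}$. ■

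**Corollary 2:** For $s=2$, and hence detour factor at most 2, there are problems with $d=O(N^2)$ and only true clauses on which black-box learning has cost $2^{\Omega(N)}$.

**Proof**
Take $C=2$, $R=D$ and $m=2D$ in Theorem 3. Then $N=4D+4$, and success requires $T\ge2^D/18$. ■

By Theorem 1, the cost for $s=1$ is polynomial. A single fork per computation thus separates polynomial from exponential cost.

### 3.2 Giving the source code to the learner

We now hide the secrets in background programs that the learner can read. Security is always against circuits. If one-way functions exist, the following tools exist, with polynomial-time algorithms and with fixed lengths polynomial in $n$.

- *Signatures* on $n$-bit messages, with deterministic signing and verification, where honest signatures are always valid. A polynomial-size adversary with the public key and a signing oracle *forges* with negligible probability. To forge is to output a valid pair of message and signature that the oracle did not return [Rompel, 1990; Goldreich, 2004, Section 6.5.2]. Signing is made deterministic by taking its coins from a pseudorandom function of the message.
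- *Commitments* to strings. An *opening* contains the committed string and can be checked against the commitment. Except with probability $2^{-n}$, all openings of a commitment contain the same string. Commitments to any two known strings of equal length are indistinguishable [Naor, 1991; Håstad *et al.*, 1999].

Signatures were used to make membership queries useless in [Angluin and Kharitonov, 1995]. Here they make a fast computation agree with an exhaustive search on every subgoal that the learner can find.

Choose a public key and a signing key $sk$. Let $\sigma(z)\in\{0,1\}^\ell$ be the signature of $z$. In this subsection, $F(z,u)$ is $\sigma(z)$ if $u$ is a prefix of $\sigma(z)$, and *none* otherwise. The background programs will contain the public key and a string that hides $sk$, called the *lock*.

Goals have the form $(z,u,a)$, where $z\in\{0,1\}^n$, $|u|\le\ell$, and $a$ is an auxiliary state. Examples have uniform $z$ and empty $u$ and $a$. There are four kinds of clauses, and the last three can apply only when $|u|<\ell$.

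- The *check* applies when $|u|=\ell$. It returns $u$ if $u$ is a valid signature of $z$, and *none* otherwise.
- The *shortcut* recovers a signing key from $a$ and the lock, and uses it to compute $F(z,u)$.
- A *step* calls a goal $(z,u,a')$ and returns its output.
- A *fork* calls $(z,u0,a')$ and $(z,u1,a')$. It returns the first output if that is not *none*, and the second otherwise.

**Lemma 2:** Fix the keys and the lock. Suppose that $H$ and its background programs can be written down from the public key and the lock in time polynomial in $N$ and $n$. Suppose also that the shortcut recovers $sk$ whenever it applies, and that no branch of a call tree has more than $R<\ell$ forks.

If a learner takes time $T$ and predicts correctly with probability $p$, then an algorithm with the public key, the lock and a signing oracle forges with probability at least $p-T2^{-n}$. This algorithm is the same for all keys and locks, and its time is polynomial in $T$, $2^R$, $N$ and $n$.

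**Proof**
Call $(z,u,a)$ *exceptional* if $|u|\ge\ell-R$ and some extension of $u$ is a valid signature of $z$ other than $\sigma(z)$.

Suppose $(z,u,a)$ is not exceptional, and consider a leaf $(z,u',a')$ of its call tree. A shortcut there returns $F(z,u')$. A check can occur only if $|u|\ge\ell-R$, and then it also returns $F(z,u')$. Steps and forks preserve $F$, so $f(z,u,a)=F(z,u)$.

The forger runs the learner. For each example or query, it obtains $\sigma(z)$ from the oracle and tests whether the goal is exceptional, using at most $2^R$ verifications. If it is, the forger has found a forgery and stops. If not, it supplies the correct answer $F(z,u)$. At the end it runs the predictor on a fresh example $z^*$, and outputs $z^*$ with the prediction.

Whenever the corresponding real run predicts correctly and $z^*$ has not occurred before, the forger has either stopped with a forgery or now outputs one. The value $z^*$ has occurred before with probability at most $T2^{-n}$. ■

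**Theorem 4:** Suppose one-way functions exist. There are random problems with $s=2$, with $N$ and $d$ polynomial in $n$, and with polynomial-time background programs, on which every polynomial-time learner in the source setting predicts correctly with negligible probability.

**Proof**
The lock is a commitment to $sk$, with an opening $\kappa$ of length $h$. The state $a$ is a bit string of length at most $h$.

For each $1\le i\le h$ and each bit $\beta$, there is a step that appends $\beta$ to $a$ when $|a|=i-1$. When $|a|=h$, the shortcut applies if $a$ is an opening. Otherwise a single fork applies, and it resets $a$ to the empty string. Thus $N=2h+3$. The size of a goal is $(\ell-|u|)(h+1)+h-|a|$.

The target consists of the check, the shortcut, the fork, and the steps with $\beta=\kappa_i$. Exactly one of them applies to each goal, so the target is functional. After a fork, it either performs a check or spells $\kappa$ and takes the shortcut. Hence every call tree has at most one fork.

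Except with probability $2^{-n}$, every opening contains $sk$, and Lemma 2 applies with $R=1$. A learner that is right with non-negligible probability thus gives a forger with non-negligible success.

Now replace the lock by a commitment to a string of zeros. The forger's success changes negligibly. Otherwise a distinguisher that knows the keys could run the forger, answer its signing requests, and tell the two commitments apart. The new lock can be generated without $sk$, so the signature scheme is broken, a contradiction. ■

For detour factor 1, Theorem 1 gives a quasi-polynomial learner, and our lower bound uses a stronger assumption. A polynomial-time, length-preserving permutation $\pi$ is *exponentially hard* if, for some $\eta>0$ and all large $r$, circuits of size $2^{\eta r}$ invert it on at most a fraction $2^{-\eta r}$ of $\{0,1\}^r$.

We use two standard consequences, which hold because the reductions lose only polynomial factors in size and advantage. For some constant $0<\gamma\le1$:

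- The signatures above can be chosen so that circuits of size $2^{n^\gamma}$ forge with probability at most $2^{-n^\gamma}$.
- For $t$ polynomial in $r$, there is a polynomial-time map $G:\{0,1\}^r\to\{0,1\}^t$ with the following property. For uniform $w$, circuits of size $2^{\gamma r}$ that are given the iterate $\pi^t(w)$ distinguish $G(w)$ from a uniform string with advantage at most $2^{-\gamma r}$ [Yao, 1982; Blum and Micali, 1984; Goldreich and Levin, 1989].

**Theorem 5:** Suppose an exponentially hard one-way permutation exists. For infinitely many $N$, there are random problems with detour factor 1, $d=(\log N)^{O(1)}$, $\log s=\Theta(\log N/\log\log N)$, and background programs running in time $N^{O(1)}$, on which a successful learner in the source setting needs time $N^{\Omega(\log s)}$.

**Proof**
For large $k$, put $R=\lfloor k/\log k\rfloor$ and $n=\lceil k^{3/\gamma}\rceil$. The lengths $t=|sk|$ and $\ell$ are polynomial in $k$, and by padding we may assume $\ell>R$.

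Choose a uniform string $w=w_1\cdots w_R$ with blocks of $k$ bits, and let $W=\{(i,w_i):1\le i\le R\}$. The lock is
$$(\pi^t(w),\ G(w)\oplus sk).$$
The state is a set $A\subseteq\{1,\dots,R\}\times\{0,1\}^k$ with $|u|$ elements. The size of a goal is $\ell-|u|$.

The guard of the shortcut forms every string $w'$ with $(i,w'_i)\in A$ for all $i$, and tests whether $\pi^t(w')=\pi^t(w)$. Since $\pi$ is a permutation, it finds such a string exactly when $W\subseteq A$, and then it recovers $sk$. There are at most $\ell^R=2^{O(k)}$ strings to try.

For each pair $\alpha$, there is a fork that adds $\alpha$ to $A$. It applies when $|u|<\ell$, $\alpha\notin A$, and the shortcut does not apply. There are no steps. Thus $N=R2^k+2$, and the background programs run in time $N^{O(1)}$.

The target consists of the check, the shortcut, and the forks with $\alpha\in W$. Whichever of its applicable clauses are chosen, the tree is a complete binary tree of height
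$$\min(|W\setminus A|,\ \ell-|u|).$$
Its leaves are all checks if $\ell-|u|\le|W\setminus A|$, and all shortcuts otherwise. The output does not depend on the choices, so the target is functional. No call of any clause increases this height. Hence the detour factor is 1, and we may take $s=2^R$.

Suppose a learner takes time $T\le2^{cRk}$ and is right with probability $p$. For a small enough constant $c$ and large $k$, the whole experiment with the forger of Lemma 2 has circuit size at most $2^{\gamma Rk}$, which is less than $2^{n^\gamma}$. Replacing $G(w)$ by a uniform string therefore changes the forger's success by at most $2^{-\gamma Rk}$. After this replacement the lock is independent of the keys. It follows that
$$p\le T2^{-n}+2^{-\gamma Rk}+2^{-n^\gamma}=o(1).$$
Finally, $2^{cRk}=N^{\Omega(\log s)}$. ■

## 4 Conclusion

Three points emerge from these results.

First, refuting false clauses and avoiding slow ones are different tasks. Once a small tree is available, the queries of MIS [Shapiro, 1983] and FILP locate its errors cheaply. They may give no help in finding the tree. In the speedup learning of [Tadepalli and Natarajan, 1996], the teacher shows which operators a solution uses. One such demonstration would make each of our hard problems easy, whereas FILP's user gives only outputs.

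Second, hardness does not require hidden intermediate values or an unmanageable space of clauses. The lower bounds of [Cohen, 1995] concern learning without subgoal queries, and those of [Angluin and Kharitonov, 1995] allow queries only about the concept as a whole. Those of [Alekhnovich and Razborov, 2008] for proof search require a proof as output. In Theorem 4 the candidate clauses are listed, every subgoal can be queried, any predictor is accepted, and one-way functions are the only assumption.

Finally, the completed example set governs the worst-case cost even for a learner that never constructs it. If completion multiplies the target's number of leaves by at most a fixed $C<2$, the exponent is $\log s/\log(2/C)$ in the range of Corollary 1. If completion can double that number, the black-box cost is exponential.

The hard problems are artificial, and Theorem 2 shows that targets such as *quicksort* avoid the difficulty. Our upper bounds do not cover clauses in which one inductive call uses the output of another, as in the accumulator version of *quicksort*. Whether such clauses admit a similar threshold remains open.
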